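# The Leader's Regret in Sequential Bilevel Pricing with Unknown Utility and Unknown Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated bilevel pricing game with $n$ goods. The leader sees only the follower's exact purchases and knows neither his concave-quadratic utility nor his convex feasible set. Her regret is the sum of her relative revenue losses over $T$ rounds. We assume that the follower may buy nothing, that his marginal utilities are admissible prices, and that the leader knows a ball of radius $r$ in the feasible set, where $r$ also bounds the optimal revenue from below. We give a deterministic method with regret $O(n\log\log T+n\log(n/r))$. For $n\ge2$ and $r=1/(2n)$, we prove the lower bound $(n-1-o(1))\ln\ln T$, which already holds for a linear utility on a known polytope. In the worst case and as $T\to\infty$, unknown curvature and unknown constraints therefore cost only a constant factor. In contrast, methods that always play an optimal price for a guess of the unknown coefficients can have linear regret. Finally, unknown constraints alone force polynomial regret for $n\ge4$ if we allow cubic utilities, forced purchases, or marginal utilities above the price bounds.

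*Key words and phrases.* Bilevel optimization, Sequential games, Pricing, Unknown constraints, Regret, Lower bounds.

## 1. Introduction

A leader who does not know the lower level of a bilevel problem can try to learn it by playing repeatedly. Molan et al. (2025) propose two methods for a follower with an unknown quadratic objective, one based on multiplicative weights and one on inverse KKT conditions. In both, the leader guesses the objective and plays a solution of the resulting bilevel problem. Their guarantees concern the lower level, and the benefit for the leader is shown numerically, in particular for a pricing game with a quadratic utility. They leave open what can be guaranteed for the leader, whether deliberately suboptimal play helps, and what happens if the constraints are unknown as well.

We answer these questions for the pricing game, under the assumptions that the follower may buy nothing, that his marginal utilities are admissible prices, and that a ball of radius $r$ in his feasible set and the revenue lower bound $r$ are known. Our main result is that the leader can keep the sum of her relative losses at $O(n\log\log T+n\log(n/r))$ without further knowledge of the utility or of the feasible set (Theorem 1). The bound is nearly linear in $n$, although $n(n+3)/2$ coefficients and an arbitrary convex set are unknown. Its leading term is optimal up to an absolute constant (Theorem 2).

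We also delimit this result in two ways. First, there is an instance with three goods on which every method that plays optimally for a guess, and observes only purchases, loses at least 10% in every round (Theorem 3). Second, none of our three structural assumptions can be dropped (Theorem 4). For example, a known separable cubic utility over an unknown polytope forces regret $\Omega(T^{1-2/(n-1)})$ for $n\ge4$.

The closest earlier work is on posted prices. Kleinberg and Leighton (2003) prove the rate $\Theta(\log\log T)$ for one good with a fixed value. From them we take the ideas of raising prices in small steps and of squaring the accuracy between phases. Dütting et al. (2023) extend this rate to one-sided Lipschitz functions of one variable. In contextual pricing, one item with $d$ features is offered per round, and Liu et al. (2021) obtain $O(d\log\log T+d\log d)$, improving on Paes Leme and Schneider (2018). Feng et al. (2025) treat a contextual buyer who selects one of several items. In these pricing models, the buyer's options are known to the seller.

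For bundles of divisible goods, Amin et al. (2015) consider a budgeted buyer with a discretized linear utility. Roth et al. (2016) find $\varepsilon$-optimal prices for homogeneous concave utilities on a known set in a number of rounds polynomial in $1/\varepsilon$. We use their ideas of writing the revenue as a function of the bundle and of searching for prices that induce a target bundle. Ji et al. (2018) show that $\Omega(n/\varepsilon)$ queries are needed for general separable concave utilities. Jabbari et al. (2016) allow unknown constraints, but their goal is to predict responses. We are not aware of an earlier doubly logarithmic revenue guarantee for several goods and an unknown feasible set.

On the bilevel side, Borrero et al. (2022) study the leader's outcome in sequential linear problems and observe that some greedy policies fail. For the lower-level regret in online inverse linear optimization, tight horizon-independent bounds are now available (Sakaue 2026). Theorem 3 shows that no improvement of the guesses can by itself give a guarantee for the leader.

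Section 2 states the model. Section 3 contains the method and its analysis, and Section 4 the two lower bounds. In Section 5, we remove the structural assumptions one at a time. Section 6 lists open questions.

## 2. Problem Statement

Let $X=[0,1]^n$, let $Y\subseteq[0,1]^n$ be compact and convex, and let $u$ be differentiable and concave on $Y$. The pricing problem is

$$F^*=\max_{x,y}\Big\{x^\top y:\ x\in X,\ y\in\arg\max_{\bar y\in Y}\{u(\bar y)-x^\top\bar y\}\Big\}.\tag{1}$$

We call a solution of the inner problem a *response* to $x$. In round $t$, the leader plays $x^t\in X$ and observes a response $y^t$, but no utility values. Her *regret* is

$$R(T)=\sum_{t=1}^T\frac{F^*-(x^t)^\top y^t}{F^*}.$$

The summands are the relative measure of Molan et al. (2025). We call them *gaps*. They lie in $[0,1]$.

Our upper bound holds for arbitrary responses. In the lower bounds, the follower is optimistic: he chooses a response of largest revenue and, among those, the lexicographically largest. For a linear utility on a polytope, this is a vertex.

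**Assumption 1.** *The utility is $u(y)=y^\top Qy+c^\top y$ with $Q$ symmetric and negative semidefinite.*

**Assumption 2.** *The follower may buy nothing, i.e., $0\in Y$.*

**Assumption 3.** *We have $\nabla u(y)\in X$ for all $y\in Y$.*

**Assumption 4.** *The leader knows a point $z^0$ and a number $r\in(0,1/2]$ such that the Euclidean ball $B(z^0,r)$ lies in $Y$ and $F^*\ge r$.*

The first three assumptions are structural. Assumption 3 says that the utility is monotone and that the price bounds are at least the marginal utilities. The ball in Assumption 4 is available if, for example, the follower is known to be able to buy any bundle in $[0,2r]^n$. No lower bound on the curvature of $u$ is required.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones, and we set

$$H=-2Q,\qquad \|v\|_H^2=v^\top Hv,\qquad M=n/r\ge 2n.$$

For a unit vector $e$, the vector $rHe=\nabla u(z^0)-\nabla u(z^0+re)$ is a difference of two points of $X$. Hence $\|H\|\le\sqrt n/r\le M$. Moreover, $1/F^*\le M$.

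## 3. A Price Sweep Method

Assumptions 1–4 hold throughout this section, and all implied constants are absolute.

### 3.1. Properties of the Responses

Define

$$\psi(y)=\nabla u(y)^\top y=c^\top y-\|y\|_H^2.$$

Let $y^*$ maximize $\psi$ over $Y$, and let $x^*=\nabla u(y^*)$.

**Lemma 1.** *Let $y$ be a response to $x\in X$, and let $z\in Y$.*

*(a) $(\nabla u(z)-x)^\top(y-z)\ge\|y-z\|_H^2$.*

*(b) $F^*=\psi(y^*)$ and $\|\nabla u(z)-x^*\|^2\le M(F^*-\psi(z))$.*

*(c) $\psi(y)\ge F^*-2\sqrt n\,\|x-c/2\|$.*

*(d) If $\eta>0$, $B(z,\sqrt\eta)\subseteq Y$, and $(\nabla u(z)-x)^\top(y-z)\le\eta$, then $\|\nabla u(z)-x\|\le M\sqrt\eta$.*

*Proof.* The optimality of $y$ gives

$$(\nabla u(y)-x)^\top(y-z)\ge0\quad\text{for all }z\in Y.\tag{2}$$

Since $\nabla u(z)=\nabla u(y)+H(y-z)$, this proves (a).

With $z=0$, (2) gives $x^\top y\le\psi(y)$. Conversely, $y^*$ is a response to $x^*\in X$. Thus $F^*=\psi(y^*)$, and this argument does not need $u$ to be quadratic. First-order optimality of $y^*$ yields $\psi(z)\le F^*-\|z-y^*\|_H^2$. Now (b) follows from $\|Hv\|^2\le M\|v\|_H^2$.

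For (c), write the follower's objective as

$$u(y)-x^\top y=\tfrac12\psi(y)+(c/2-x)^\top y$$

and compare $y$ with $y^*$.

For (d), let $d=\nabla u(z)-x\ne0$. Moving from $z$ to $z+\sqrt\eta\,d/\|d\|$ raises the follower's objective by at least $\sqrt\eta\|d\|-M\eta/2$. By concavity, moving from $z$ to the optimal point $y$ raises it by at most $\eta$. Hence $\|d\|\le(1+M/2)\sqrt\eta\le M\sqrt\eta$. □

Without constraints, $c/2$ is the familiar monopoly price for linear demand; see, e.g., Amir et al. (2016). With constraints, it can be far from optimal. By (c), however, it still makes the follower reveal an optimal *bundle*, whatever $Y$ is. This is why we never have to learn $Y$. Since $c$ is determined by two gradients on a ray through the origin, we never have to learn $Q$ either.

### 3.2. Measuring a Gradient at Small Regret

Algorithm 1 approximates $\nabla u(z)$ for a given $z\in Y$. It maintains a convex body $K$ of candidates and slowly raises the prices toward the centroid of $K$ until a response gives a nearly central cut. The revenue may fall abruptly on the way. We show that such a fall confines $\nabla u(z)$ to a very thin slab, so that it can occur only $O(n)$ times.

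---

**Algorithm 1** Sweep$(z,K,\tau_0,\delta)$

**Input:** A point $z\in Y$, a convex body $K\subseteq X$, $\tau_0\in[0,1]$, and $\delta\in(0,M^{-6}]$. Let $\eta=\delta^{320}$ and $\tau_j=\tau_0(1-\delta^5)^j$.

1. Let $a$ be the centroid of $K$, let $h(v)=\max_{\xi\in K}(\xi-a)^\top v$, and set $j\leftarrow0$.
2. Play $x=(1-\tau_j)a$, observe the response $y_j$, and set $v\leftarrow y_j-z$.
3. If $h(v)+\tau_ja^\top v\le\eta$, **return** $x$.
4. If $\tau_ja^\top v>h(v)/(8n)$, set $j\leftarrow j+1$ and go to Line 2.
5. Set $K\leftarrow\{\xi\in K:(\xi-a)^\top v\ge-h(v)/(4n)\}$.
6. If $j\ge1$ and $a^\top v\le-\delta$, let $g=y_j-y_{j-1}$ and $m=-\tau_{j-1}a^\top g$, and set $K\leftarrow\{\xi\in K:|(\xi-a)^\top g-m|\le5n\delta^2m\}$.
7. Go to Line 1.

---

The rounds played with one centroid form a *sweep*. A round *continues* its sweep if the test in Line 4 succeeds. It is a *drop* if the test in Line 6 succeeds.

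**Proposition 1.** *Let the initial body $K_0$ contain $p=\nabla u(z)$. Then Algorithm 1 returns a price $x$ whose observed response $y$ satisfies $(p-x)^\top(y-z)\le\eta$. Moreover, the following holds.*

*(a) If $\tau_0=0$, it plays $O(n\log(1/\delta))$ rounds.*

*(b) If $\tau_0=\delta^6$, if $K_0$ has $\ell_\infty$-diameter at most $\delta^8$, and if $\psi(z)\ge F^*-\delta^6$, then the gaps of its rounds sum to $O(n)$.*

*Proof.* Note that $\delta\le1/(16n^2)$. Let $\omega=\delta^4\eta=\delta^{324}$ and $P=p+\omega(K_0-p)\subseteq K_0$. Then

$$|(\xi-p)^\top w|\le n\omega\quad\text{for }\xi\in P,\ w\in[-1,1]^n.\tag{3}$$

We show inductively that $P\subseteq K$ throughout the run. As long as this holds, we have $p\in K$, and Lemma 1(a) gives

$$\|v\|_H^2\le(p-x)^\top v=(p-a)^\top v+\tau_ja^\top v\le h(v)+\tau_ja^\top v\tag{4}$$

in every round. In particular, a price returned in Line 3 has the claimed property.

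*Step 1: Continuing rounds.* Since $h(v)\ge0$, a continuing round has $a^\top v>0$. It also satisfies

$$\eta<h(v)+\tau_ja^\top v\le(8n+1)\tau_ja^\top v\le9n^2\tau_j.$$

Together with (4), we obtain

$$a^\top v>0,\qquad\tau_j>\frac{\eta}{9n^2},\qquad\|v\|_H^2\le9n^2\tau_j.\tag{5}$$

Hence a sweep has at most $L=2+\delta^{-5}\ln(9n^2/\eta)=O(\delta^{-5}\log(1/\delta))$ rounds.

*Step 2: Line 5 preserves $P$.* If this line is reached, then $\tau_ja^\top v\le h(v)/(8n)$. Since the test in Line 3 failed, it follows that $h(v)>\eta/2$, and in particular $v\neq0$. By (4), we have $(p-a)^\top v\ge-h(v)/(8n)$. The claim follows from (3), because $n\omega\le\eta/(16n)\le h(v)/(8n)$.

*Step 3: Line 6 preserves $P$.* Consider a drop, and write $y=y_{j-1}$ and $\tau=\tau_{j-1}$. Round $j-1$ continued the sweep, so $a^\top(y-z)>0$ and thus $a^\top g<-\delta$. By (5),

$$m>\delta\tau>\frac{\delta\eta}{9n^2},\qquad\|y-z\|_H^2\le\frac{9n^2m}{\delta}.\tag{6}$$

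Applying (2) in both rounds gives

$$(\nabla u(y)-(1-\tau)a)^\top g\le0\le(\nabla u(y)-Hg-(1-\tau_j)a)^\top g,$$

which is equivalent to

$$(1-\delta^5)m+\|g\|_H^2\le(\nabla u(y)-a)^\top g\le m.$$

Therefore $\|g\|_H^2\le\delta^5m$ and $|(\nabla u(y)-a)^\top g-m|\le\delta^5m$. We have $p=\nabla u(y)+H(y-z)$. The Cauchy–Schwarz inequality for $H$ and (6) now yield

$$|(p-a)^\top g-m|\le\delta^5m+\|y-z\|_H\|g\|_H\le\delta^5m+3n\delta^2m\le4n\delta^2m.$$

By (6), we also have $n\omega\le n\delta^2m$. With (3), this completes the induction.

*Step 4: Counting sweeps and drops.* We apply Lemma 3 in Appendix A to the body $K$ at the start of a sweep. Every sweep that reaches Line 5 multiplies the volume by at most $5/6$. A sweep ending in a drop multiplies it by at most $10n^2\delta^2\le\delta$. The volume never falls below $\operatorname{vol}P=\delta^{324n}\operatorname{vol}K_0$. Thus there are $S=O(n\log(1/\delta))$ sweeps and at most $324n$ drops, and the algorithm terminates. For $\tau_0=0$, no round continues its sweep, which proves (a).

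*Step 5: The regret.* Under the hypotheses of (b), we have $a^\top z\ge p^\top z-n\delta^8=\psi(z)-n\delta^8$. Every round therefore satisfies

$$F^*-x^\top y_j\le F^*-a^\top z-a^\top v+n\tau_0\le3n\delta^6-a^\top v.\tag{7}$$

For $j=0$, (4) gives $\delta^6a^\top v\ge-n\delta^8$, so that $a^\top v>-\delta$. A round with $a^\top v\le-\delta$ is thus either a drop or the final round of the run. The gaps of these rounds sum to at most $324n+1$.

By (5), only the last round of a sweep can have $a^\top v<0$. By (7), the gaps of all remaining rounds sum to at most

$$MS\,(\delta+3n\delta^6L)=O\big(M^3\delta\log^2(1/\delta)\big)=O(1),$$

where we used $M^3\le\delta^{-1/2}$. □

### 3.3. The Overall Method

Each phase measures two gradients near the current bundle, extrapolates them to an estimate of $c$, and plays half of this estimate once to obtain a better bundle.

---

**Algorithm 2** The Price Sweep Method

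**Input:** $z^0$ and $r$. Set $w_0=0$. For $k=0,1,2,\dots$ do:

1. Set $\delta\leftarrow\delta_k=M^{-6\cdot2^k}$ and $\varepsilon\leftarrow\delta^{40}$.
2. Set $z\leftarrow(1-\varepsilon)w_k+\varepsilon z^0$ and $z'\leftarrow(1-\varepsilon)z$.
3. If $k\le1$, set $K\leftarrow X$ and $\tau_0\leftarrow0$. Otherwise, set $K\leftarrow\{\xi\in X:\|\xi-p_{k-1}\|_\infty\le\delta^8/2\}$ and $\tau_0\leftarrow\delta^6$.
4. Starting both times from this $K$, compute $p_k=\text{Sweep}(z,K,\tau_0,\delta)$ and $p_k'=\text{Sweep}(z',K,\tau_0,\delta)$.
5. Set $\hat c\leftarrow(p_k'-(1-\varepsilon)p_k)/\varepsilon$. Play the Euclidean projection of $\hat c/2$ onto $X$ once, and let $w_{k+1}$ be the response.
6. If $k\ge1$, play $(1-\delta^9)p_k$ for $\lceil1/\delta\rceil$ rounds.

---

**Theorem 1.** *Suppose that Assumptions 1–4 hold. There is an absolute constant $C$ such that, for all $T\ge2$ and every choice of responses, Algorithm 2 satisfies*

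$$R(T)\le Cn\big(\log_2\log_2T+\log_2(n/r)\big).$$

*Proof.* Call a phase *valid* if its body $K$ contains $\nabla u(z)$ and $\nabla u(z')$. Phases 0 and 1 are valid by Assumption 3.

*A valid phase produces a good bundle.* By convexity and Assumptions 2 and 4, the set $Y$ contains the balls of radius $\varepsilon r/2\ge\varepsilon^4=\sqrt\eta$ around $z$ and $z'$. Proposition 1 and Lemma 1(d) give

$$\|p_k-\nabla u(z)\|\le M\varepsilon^4,\qquad\|p_k'-\nabla u(z')\|\le M\varepsilon^4.\tag{8}$$

Since $\nabla u(z')-(1-\varepsilon)\nabla u(z)=\varepsilon c$, we get $\|\hat c-c\|\le2M\varepsilon^3$. We have $c=\nabla u(0)\in X$, so the price in Line 5 is within $M\varepsilon^3$ of $c/2$. By Lemma 1(c),

$$\psi(w_{k+1})\ge F^*-2\sqrt nM\varepsilon^3\ge F^*-\varepsilon^2=F^*-\delta_{k+1}^{40}.\tag{9}$$

*All phases are valid.* Let $k\ge1$, and let all earlier phases be valid. The points $z$ and $z'$ of phase $k$ are within $\ell_\infty$-distance $2\varepsilon$ of $w_k$. On $Y$, the gradient $\nabla\psi=2\nabla u-c$ has $\ell_1$-norm at most $2n$. For $\tilde z\in\{z,z'\}$, inequality (9) for phase $k-1$ and Lemma 1(b) thus give

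$$\psi(\tilde z)\ge F^*-5n\delta_k^{40},\qquad\|\nabla u(\tilde z)-x^*\|\le\delta_k^{19}.\tag{10}$$

If phase $k$ is valid, then (8) and (10) imply

$$\|p_k-x^*\|\le\delta_k^{18}=\delta_{k+1}^9.\tag{11}$$

This applies to $k=1$. For $k\ge2$, we combine (10) with (11) for $k-1$ and obtain

$$\|\nabla u(\tilde z)-p_{k-1}\|\le\delta_k^{19}+\delta_k^9\le\delta_k^8/2.$$

So phase $k$ is valid. Its set $K$ has nonempty interior because $p_{k-1}\in X$.

*The regret of a phase.* In phases 0 and 1, Line 4 takes $O(n\log M)$ rounds by Proposition 1(a). In every later phase, it costs $O(n)$ by (10) and Proposition 1(b). Line 5 costs at most 1.

Let $y$ be a response in Line 6. Lemma 1(a) with $z=y^*$ gives $(x^*-p_k+\delta^9p_k)^\top(y-y^*)\ge0$. By (11), it follows that $p_k^\top(y-y^*)\ge-n\delta^9$, and hence

$$(1-\delta^9)p_k^\top y\ge p_k^\top y^*-2n\delta^9\ge F^*-3n\delta^9.$$

Line 6 therefore costs at most $3nM\delta^9\lceil1/\delta\rceil\le1$.

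*The number of phases.* Phase $k\ge1$ lasts at least $1/\delta_k\ge2^{2^k}$ rounds. So at most $\log_2\log_2T$ phases with index at least 2 begin within the first $T$ rounds. Gaps are nonnegative, so an unfinished phase costs no more than a complete one. □

## 4. Lower Bounds

### 4.1. Arbitrary Methods

We consider a follower who buys either the full package or at most one good. Selling the package at almost its value requires all $n$ prices to be accurate. In contrast to $n$ independent copies of the example of Kleinberg and Leighton (2003), every rejection costs a constant fraction of the *total* revenue.

**Theorem 2.** *Let $n\ge2$, $Q=0$, and $Y=\operatorname{conv}\{0,e_1,\dots,e_n,\mathbf 1\}$, all known to the leader. For every $\alpha<n-1$, there is a $T_0$ with the following property. For every $T\ge T_0$ and every randomized method, some $c\in[3/4,1]^n$ gives*

$$\mathbb E\,R(T)\ge\alpha\ln\ln T.$$

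*These instances satisfy Assumptions 1–4 with $r=1/(2n)$ and $z^0=r\mathbf 1$.*

*Proof.* The ball $B(z^0,r)$ lies in $\operatorname{conv}\{0,e_1,\dots,e_n\}$, and $F^*=\mathbf 1^\top c$. This proves the last claim.

Fix $\beta\in(0,1/4]$ and draw $c$ uniformly from $[1-\beta,1]^n$. By conditioning on the random seed, it suffices to treat deterministic methods. All $o(1)$ terms below refer to $T\to\infty$ and do not depend on the method.

Call a round a *failure* if its response is not $\mathbf 1$. Its revenue is then at most 1, so its gap is at least

$$\gamma=1-\frac1{(1-\beta)n}\ge\frac13.$$

In any other round, let $d=c-x$ and $D=\mathbf 1^\top d$. The optimality of $\mathbf 1$ gives $D\ge0$ and $d_i\le D$ for all $i$. Thus $d_i=D-\sum_{l\ne i}d_l\ge-(n-2)D$, while the gap is $D/F^*\ge D/n$. In both cases,

$$\text{the gap at price }x\text{ is at least }\|c-x\|_\infty/n^2.\tag{12}$$

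A history of length $t$ is determined by its failure rounds and by one of $n+1$ responses in each of them. Give it the weight

$$W_t=\prod_{\text{failures }s\le t}\frac1{(n+1)s^{1+\beta}}.$$

The weights of all histories of length $t$ sum to at most $C_\beta=\prod_{s\ge1}(1+s^{-1-\beta})<\infty$. So at most $C_\beta t^{(1-\beta)n}$ of them have $W_t\ge t^{-(1-\beta)n}$.

Let $\Lambda=n\ln\ln T$ and $t\le T$. If $R(T)\le \Lambda$, then the earliest round of highest revenue among the first $t$ has gap at most $\Lambda/t$. Its price is determined by the history, and by (12) it lies within $\ell_\infty$-distance $n^2\Lambda/t$ of $c$. A union bound over the histories gives

$$\Pr\big[R(T)\le \Lambda,\ W_t\ge t^{-(1-\beta)n}\big]\le C_\beta\Big(\frac{2n^2\Lambda}{\beta}\Big)^nt^{-\beta n}.$$

We sum this over $t=2^j$ for $j_0=\lceil\log_2\ln T\rceil\le j\le j_1=\lfloor\log_2T\rfloor$. The sum is $O_{n,\beta}(\Lambda^n(\ln T)^{-\beta n})=o(1)$. With probability $1-o(1)$, we therefore have either $R(T)>\Lambda$ or

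$$\sum_{\text{failures }s\le2^j}\big((1+\beta)\log_2s+\log_2(n+1)\big)>(1-\beta)nj\quad\text{for all }j_0\le j\le j_1.\tag{13}$$

Divide (13) by $j(j+1)$ and sum over $j$. A failure in round $s$ appears only for $j\ge j_s=\max\{j_0,\lceil\log_2s\rceil\}$, and $\sum_{j\ge j_s}1/(j(j+1))=1/j_s$. It thus contributes at most $1+\beta+o(1)$ to the left-hand side. The right-hand side becomes

$$(1-\beta)n\sum_{j=j_0}^{j_1}\frac1{j+1}=(1-\beta-o(1))\,n\ln\ln T.$$

This bounds the number of failures from below, and each failure costs at least $\gamma$. In both alternatives,

$$R(T)\ge\Big(\frac{(1-\beta)n-1}{1+\beta}-o(1)\Big)\ln\ln T.$$

It remains to take expectations and to choose $\beta$ small enough. □

**Remark 1.** In this example, no method makes the gap itself converge to zero, except for a null set of vectors $c$. Convergence requires finitely many failures and, by (12), that $x^t\to c$. For a fixed seed, only countably many infinite histories have finitely many failures, so convergence occurs for at most countably many $c$. This is why we measure the gaps cumulatively.

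### 4.2. Methods That Play Optimally for a Guess

A *plug-in method* chooses, in every round, values of the prescribed signs for the unknown coefficients. It then plays a price that is optimal in (1) for these values. Both choices may depend on past prices, past responses, and a random seed. Algorithms 1 and 2 of Molan et al. (2025) are of this type, provided that the optional observation of objective values in their Remark 3 is not used.

Consider the instance with $Q=0$ and

$$Y=P\times[0,1],\qquad P=\operatorname{conv}\{(0,0),(\tfrac12,0),(1,\tfrac12),(0,1)\},\qquad c=(\tfrac14,\theta,1-\theta),$$

where $\theta\in[0,1/4]$. Only the nonnegative coefficients $c_2$ and $c_3$ are unknown. They sum to one, as the multiplicative weights analysis of Molan et al. requires. Assumptions 1–4 hold with $z^0=(1/4,1/2,1/2)$ and $r=1/4$.

**Theorem 3.** *Let $\theta$ be uniform on $[0,1/4]$. For every plug-in method, almost surely, the gap is at least $1/10$ in every round.*

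*Proof.* All responses are vertices. For a fixed seed, there are hence only countably many finite histories and countably many possible guesses $b\ge0$ for $c_2$. Almost surely, none of them equals $\theta$.

The problem separates, so $(x_1,x_2)$ is optimal for the utility $y_1/4+by_2$ on $P$. We claim that the true response on $P$ is $(0,1)$ or has $y_2=0$.

First, let $b\le1$. The price $(1/4,b)$ collects the maximal guessed utility. Every optimal solution therefore sells a bundle of maximal guessed utility and leaves no surplus. In particular, $x_1\ge1/4$ and $x_2\ge b$. If $b\ge1/2$, the true follower chooses $y_2=0$. If $b<1/2$, the bundle is $(1,1/2)$, and zero surplus forces $(x_1,x_2)=(1/4,b)$. The true follower then maximizes $(\theta-b)y_2$, which gives the claim.

Next, let $b>1$. The price $(1,1)$ has guessed revenue 1. A guessed response with $y_1>0$ requires $x_1\le1/4$, because $(0,y_2)\in P$. Its revenue is at most $y_1/4+y_2<y_1/2+y_2\le1$. Every optimal solution thus has $y_1=0$ and $x_2=1$. At such a price, both vertices with $y_2>0$ give the true follower a negative surplus. This proves the claim.

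The revenue from the first two goods is consequently at most $\max\{\theta,1/8\}\le1/8+\theta/2$, whereas their optimal revenue is $1/4+\theta/2$. The loss is at least $1/8$, and $F^*=5/4-\theta/2\le5/4$. □

On this instance, allowing prices that are optimal for no admissible guess reduces the regret from linear to $O(\log\log T)$.

## 5. Examples in Which Unknown Constraints Are Costly

In the following examples, the leader knows the utility exactly. If she also knew $Y$, her regret would be zero.

**Theorem 4.** *Fix $n$. In each case below, there are a known utility, a known pair $(z^0,r)$, and a constant $\kappa>0$ with the following property. For every sufficiently large $T$ and every randomized method, some polytope $Y$ satisfying Assumption 4 gives $\mathbb E\,R(T)\ge\kappa T^\alpha$.*

*(a) Assumptions 2 and 3 hold, $u$ is separable, cubic, and strictly concave on $[0,1]^n$, $n\ge4$, and $\alpha=1-2/(n-1)$.*

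*(b) Assumptions 1 and 3 hold, $u$ is linear, $n\ge3$, and $\alpha=1-1/(n-1)$.*

*(c) Assumptions 1 and 2 hold, $u$ is linear, $n\ge4$, and $\alpha=1-1/(n-2)$.*

The polytopes depend on $T$, and their number of facets is not bounded. The proofs use the standard device of hiding one of many disjoint perturbations; compare Ji et al. (2018) and Zhao et al. (2023). Here, the perturbation is one additional vertex.

**Lemma 2.** *Let $Y_0,Y_1,\dots,Y_{2T}$ be feasible sets for the same utility, with $F^*(Y_i)\ge F^*(Y_0)+\varepsilon$ for all $i\ge1$. Suppose that, for every price, at most one $Y_i$ gives a response different from that for $Y_0$. Then every method has $\mathbb E\,R(T)\ge\varepsilon T/(2n)$ on some $Y_i$ with $i\ge1$.*

*Proof.* Fix the seed and run the method on $Y_0$. At least $T$ of the other $2T$ sets produce the same history. On each of them, every gap is at least $\varepsilon/n$, since $F^*\le n$. Now average over $i$ and over the seed. □

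### 5.1. A Cubic Utility

*Proof of Theorem 4(a).* Let

$$u(y)=\sum_{l=1}^n\Big(y_l-\frac{y_l^2}2+\frac{y_l^3}6\Big),\qquad\psi(y)=\nabla u(y)^\top y=\sum_{l=1}^n\Big(y_l-y_l^2+\frac{y_l^3}2\Big).$$

On $[0,1]^n$, the utility is strictly concave and its gradient lies in $[1/2,1]^n$. As in Lemma 1, $F^*(Y)=\max_Y\psi$ whenever $0\in Y$. The function $\psi$ is increasing in each coordinate, and $\nabla^2\psi\succeq I/4$ on $[3/4,1]^n$.

Let $\psi_0=\psi(\frac78\mathbf 1)$. Near $\frac78\mathbf 1$, the level set $\{\psi=\psi_0\}$ is a smooth hypersurface. It therefore contains points $\zeta_1,\dots,\zeta_{2T}\in[3/4,1]^n$ with mutual distances at least $\sigma=\kappa_1T^{-1/(n-1)}$, where $\kappa_1>0$ depends only on $n$. By strong convexity, the midpoint of any two of them has $\psi$-value at most $\psi_0-\sigma^2/32$.

Let $Y_0$ be the convex hull of $[0,1/2]^n$ and all these midpoints, and let $Y_i=\operatorname{conv}(Y_0\cup\{\zeta_i\})$. Assumption 4 holds with $z^0=\mathbf 1/4$ and $r=1/4$. Each point of $Y_0$ is componentwise at most a convex combination of midpoints. Hence $F^*(Y_0)\le\psi_0-\sigma^2/32$, while $F^*(Y_i)\ge\psi_0$.

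Let $y$ be the response to $x$ on $Y_0$, and let $\nu=\nabla u(y)-x$. At most one $i$ has $\nu^\top(\zeta_i-y)>0$, since otherwise a midpoint would violate (2). For every other $i$, the point $y$ is optimal on $Y_i$ and, by strict concavity, it is the only response. Lemma 2 applies with $\varepsilon=\sigma^2/32$. □

### 5.2. Forced Purchases

*Proof of Theorem 4(b).* Let $k=n-1$ and $\beta=1/(2k)$. We write bundles as $(y,s)\in[0,1]^k\times[0,1]$ and prices as $(x,\pi)$. With $0\ln0=0$, define

$$u(y,s)=\beta\mathbf 1^\top y,\qquad\varphi(y)=\frac12+\beta\sum_{l=1}^ky_l\ln y_l,\qquad E=\{(y,s):y\in[0,1]^k,\ \varphi(y)\le s\le1\}.$$

The function $\varphi$ is $\beta$-strongly convex and takes values in $[0.3,0.5]$.

We first show that $F^*(E)\le1/2$. A response $(y,s)$ satisfies $\pi s=\pi\varphi(y)$. Along the feasible curve $\lambda\mapsto(\lambda y,\varphi(\lambda y))$, the follower's objective has a nonnegative left derivative at $\lambda=1$. This means that

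$$\beta\mathbf 1^\top y-x^\top y-\pi\big(\varphi(y)-\tfrac12+\beta\mathbf 1^\top y\big)\ge0.$$

Hence the revenue is $x^\top y+\pi\varphi(y)\le(1-\pi)\beta\mathbf 1^\top y+\pi/2\le1/2$.

Choose $q_1,\dots,q_{2T}\in[1/2,3/4]^k$ with mutual distances at least $\sigma=\kappa_1T^{-1/k}\le1$, where $\kappa_1>0$ depends only on $n$. Set

$$\zeta_i=\big(q_i,\ \varphi(q_i)-\beta\sigma^2/16\big).$$

The value of $\varphi$ at the midpoint of two of the $q_i$ is at least $\beta\sigma^2/8$ below the average of their values. So all pairwise midpoints of the $\zeta_i$ lie in the interior of $E$.

Let $Y_0\subseteq E$ be a polytope that contains $[0,1]^k\times[1/2,1]$, has all these midpoints in its interior, and satisfies $F^*(Y_0)\le1/2+\beta\sigma/32$. Any sufficiently fine inner approximation of $E$ containing this box will do. Indeed, if polytopes converge to $E$ in the Hausdorff metric, then every limit of their price–response pairs is a price–response pair for $E$. Let $Y_i=\operatorname{conv}(Y_0\cup\{\zeta_i\})$.

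To bound $F^*(Y_i)$, write $q=q_i$ and play $\pi=1$ and $x_l=-\beta\ln q_l+\mu$, where $\mu=\beta\sigma/(4\sqrt k)$. This price lies in $X$, and $\beta\mathbf 1-x=\nabla\varphi(q)-\mu\mathbf 1$. For $(y,s)\in E$, the follower's objective at $(y,s)$ minus that at $\zeta_i$ is at most

$$-\frac\beta2\|y-q\|^2+\mu\sqrt k\,\|y-q\|-\frac{\beta\sigma^2}{16}\le\frac{\beta\sigma^2}{32}-\frac{\beta\sigma^2}{16}<0.$$

So $\zeta_i$ is the response on $Y_i$, and

$$F^*(Y_i)\ge\frac12+\mu\mathbf 1^\top q-\frac{\beta\sigma^2}{16}\ge\frac12+\frac{\beta\sigma}{16}.$$

Assumption 4 holds with $z^0=(\mathbf 1/2,3/4)$ and $r=1/4$.

Finally, let $d=(\beta\mathbf 1-x,-\pi)$ for an arbitrary price. If $d=0$, the follower chooses the vector of ones on every $Y_i$. If $d\ne0$, at most one $i$ has $d^\top\zeta_i\ge\max_{w\in Y_0}d^\top w$, because the midpoints are interior to $Y_0$. For every other $i$, the sets of responses on $Y_i$ and $Y_0$ coincide. Lemma 2 applies with $\varepsilon=\beta\sigma/32$. □

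### 5.3. Binding Price Bounds

*Proof of Theorem 4(c).* Take the instances of part (b) with $n-1$ goods. Add a good with marginal utility $n+1$, and replace each $Y_i$ by the polytope

$$\{(\lambda w,\lambda):w\in Y_i,\ 0\le\lambda\le1\}.$$

These sets contain the origin and a common ball that depends only on $n$. The follower's objective is $\lambda$ times a quantity that is at least $(n+1)-1-(n-1)=1$. He therefore chooses $\lambda=1$ and the same $w$ as before. All optimal revenues increase by 1, and Lemma 2 applies with the same $\varepsilon$. □

## 6. Conclusion

Under Assumptions 1–4, the worst-case regret of the leader in sequential bilevel pricing is of order $n\log\log T$ as $T\to\infty$, whether or not she knows the curvature and the constraints of the follower. Plug-in methods that observe only purchases cannot attain this rate in general. With unknown constraints and at least four goods, the rate also fails once any of Assumptions 1–3 is removed.

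Some questions remain. First, our constants are large, the method uses exact centroids and exact responses, and we make no claim about running time. We also do not know whether the additive term $n\log(n/r)$ is necessary. Second, we have not shown that the exponents in Theorem 4 are sharp. Third, Theorem 1 does not cover a known polytope that excludes the origin, such as the diet instance of Molan et al. (2025). By Theorem 4(b), a doubly logarithmic bound in that case would have to use knowledge of the constraints or depend on their complexity.

## Appendix A. Auxiliary Results

We use the theorem of Grünbaum (1960): a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Both estimates below follow by standard homothety arguments.

**Lemma 3.** *Let $K\subset\mathbb R^n$ be a convex body with centroid $a$, and let $h(v)=\max_{\xi\in K}(\xi-a)^\top v$.*

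*(a) For $v\ne0$, the set $\{\xi\in K:(\xi-a)^\top v\ge-h(v)/(4n)\}$ has volume at most $\frac56\operatorname{vol}K$.*

*(b) For $g\ne0$, $m>0$, and $\rho\in(0,1)$, the set $\{\xi\in K:|(\xi-a)^\top g-m|\le\rho m\}$ has volume at most $2n\rho\operatorname{vol}K$.*

*Proof.* (a) Let $b\in K$ attain $h(v)$. The homothety with center $b$ and ratio $(1+1/(4n))^{-1}$ maps the set into $\{\xi\in K:(\xi-a)^\top v\ge0\}$. Its volume is thus at most $e^{1/4}(1-1/e)\operatorname{vol}K<\frac56\operatorname{vol}K$.

(b) Let $K_\pm=\{\xi\in K:0\le(\xi-a)^\top g\le(1\pm\rho)m\}$. The homothety with center $a$ and ratio $\lambda=(1-\rho)/(1+\rho)$ maps $K_+$ into $K_-$. The volume in question is

$$\operatorname{vol}K_+-\operatorname{vol}K_-\le(1-\lambda^n)\operatorname{vol}K\le2n\rho\operatorname{vol}K.\qquad\square$$
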